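# A Short Proof for Two Stage Smooth Semi Parametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krief (2009) estimates the slope of the conditional quantile $g(x)+z'\beta_0$ by removing conditional means given $X$ and then minimizing a smoothed check function. We give a short proof of his limit theorem under his conditions. These include a bounded $Z$, an error mean independent of $X$, and a conditional error density that is smooth uniformly in the regressors. When $X$ has finite support, the two stage criterion is a one stage criterion restricted to a random affine subspace. One uniform limit for the Hessian then gives consistency, the rate and the limit law together. Under homoscedasticity the slope attains Lee's efficiency bound, without Krief's stochastic equicontinuity assumption. We show that this assumption can never hold, and we compute the term it suppresses. For continuous $X\in\mathbb R^d$ we recover his trimmed result as stated. We also prove its homoscedastic slope part without equicontinuity when the first stage has smoothness and kernel order at least $2d$.

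**JEL codes:** C14, C21. **Key words:** Quantile Regression, Smoothing, Partially Linear Model, Two Stage Estimation.

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes how covariates move each part of a conditional distribution. The partially linear version leaves one group of covariates unrestricted and still allows root $n$ inference on the others. Lee (2003) derived its efficiency bound and attained it by averaging local quantile regressions. Krief (2009) proposed a more direct estimator. It removes conditional means as in Robinson (1988), and then runs a single quantile regression smoothed in the manner of Amemiya (1982) and Horowitz (1998).

Krief's main theorem consists of his Propositions 2, 4 and 5, together with a Corollary for continuous $X$. It says that the estimator is consistent and asymptotically equivalent to the one that knows the conditional means, so that the slope is efficient under homoscedasticity. His proof establishes identification and then consistency of each estimator. It goes on to compare two Hessians and bound five remainder terms in the score. We know of no other proof.

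Several works treat neighboring problems. The closest in method is Fernandes, Guerre and Horta (2021), on one stage smoothed quantile regression. They first localize the estimator, and then use uniform convergence of the Hessian in the integrated first order condition. We borrow that second step. Bhattacharya (2020) treats unsmoothed quantile regression with parametrically generated variables by bracketing methods. Canay (2011) subtracts estimated individual effects in a panel. Besstremyannaya and Golovan (2019) and Chen and Huo (2021) corrected his asymptotics, and Chen and Huo's expansion contains the panel analogue of the first stage term found below. Hjort and Pollard (1993) avoid a separate consistency proof through convexity, which is lost here because higher order kernels take negative values.

Two observations shorten the argument.

1. Taylor's formula involves only the *average* of the Hessian along a segment issuing from the true value. In the limit this average is positive definite however long the segment is. So we need no identification argument, no uniform law for the criterion and no comparison with the unsmoothed check function.
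2. For discrete $X$, the first stage merely moves an affine subspace inside the parameter space of a regression on cell indicators. The chain rule then replaces the five remainder terms. This is a form of the classical device of treating first stage estimates as additional parameters (Newey 1984).

The argument also exposes a defect in the original statement. Krief's equicontinuity conditions omit the centering in Andrews (1994), and they contradict his other assumptions. We do not use this contradiction to prove anything. For discrete $X$ we derive the limit law without equicontinuity, and his statement and his efficiency claim both follow from it.

Sections 2 and 3 give the estimator and the assumptions. Section 4 states the results and Section 5 extends them. The Appendix contains all proofs.

## 2 The Estimation Strategy

Let $Y=g(X)+Z'\beta_0+\varepsilon$, with $X\in\mathbb R^d$ and $Z\in\mathbb R^k$. Put
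$$M(x)=E[Y|X=x],\quad \vartheta(x)=E[Z|X=x],\quad u=Z-\vartheta(X),\quad w=(1,u')'.$$
Let $\mu=E\varepsilon$ and $\theta_0=(-\mu,\beta_0')'$. If $E[\varepsilon|X]=\mu$, then $Y-M(X)=w'\theta_0+\varepsilon$.

The first stage computes
$$\hat M(x)=\sum_j\omega_j(x)Y_j,\qquad \hat\vartheta(x)=\sum_j\omega_j(x)Z_j,\qquad \omega_j(x)=\frac{\phi((X_j-x)/\zeta)}{\sum_l\phi((X_l-x)/\zeta)},$$
and sets $\hat u_i=Z_i-\hat\vartheta(X_i)$ and $\hat w_i=(1,\hat u_i')'$.

For a kernel $K$ and a bandwidth $h$, the smoothed check function (half of Krief's $\rho_n$) is
$$\rho_h(e)=qe+h\int_{e/h}^\infty\int_x^\infty K(y)\,dy\,dx .$$
Its first two derivatives are
$$\psi_h(e)=\int K(y)\,[q-1\{e<hy\}]\,dy,\qquad K_h(e)=h^{-1}K(e/h).$$

The feasible estimator $\tilde\theta$ is any minimizer over $\Theta$ of
$$\frac1n\sum_i\lambda_i\,\rho_h\big(Y_i-\hat M(X_i)-\hat w_i'\theta\big).$$
Here $\lambda_i=1$ for discrete $X$, and $\lambda_i=1\{X_i\in\mathcal X_*\}$ is a trimming factor for continuous $X$. The infeasible estimator $\theta_*$ uses $M$ and $\vartheta$ instead. The slope parts of the two are $\tilde\beta$ and $\beta_*$.

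Write $\eta=\varepsilon-\mu$. Since the weights sum to one,
$$Y_i-\hat M(X_i)-\hat w_i'\theta=\varepsilon_i-\alpha(X_i)-\hat w_i'(\theta-\theta_0),\tag{1}$$
where
$$\alpha(x)=\sum_j\omega_j(x)\,[g(X_j)-g(x)+\eta_j]=(\hat M-M)(x)-(\hat\vartheta-\vartheta)(x)'\beta_0 .$$

We use the following notations.

1. $f_{x,z}$ and $F_{x,z}$ are the conditional density and distribution function of $\varepsilon$, and $f=f_{X,Z}(0)$.
2. *Homoscedasticity* means, as in Lee and Krief, that $f$ equals a constant $f_0$ almost surely.
3. $\psi_i=q-1\{\varepsilon_i<0\}$, $\ H=E[\lambda fww']$, $\ \Sigma=E[\lambda uu']$ and $m(x)=E[fw|X=x]$.
4. $C$ is a generic constant, and $\rightsquigarrow$ denotes convergence in distribution.

## 3 The Model

**Assumption 1.** The observations are i.i.d., and $P[\varepsilon<0|X,Z]=q\in(0,1)$ almost surely.

**Assumption 2.** $E\varepsilon^2<\infty$ and $E[\varepsilon|X]=\mu$ almost surely.

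**Assumption 3.** $Z$ is bounded, $\Sigma$ is positive definite, and $\theta_0$ is interior to the compact set $\Theta$.

**Assumption 4.** For an integer $r\ge2$, the density $f_{x,z}$ and its first $r-1$ derivatives are bounded uniformly in $(x,z)$. Moreover $f>0$ almost surely.

**Assumption 5.** $K$ is Lipschitz and vanishes outside $[-1,1]$, with $\int K=1$ and $\int y^jK(y)dy=0$ for $1\le j<r$. The bandwidth is $h\asymp n^{-p}$ with $1/(2r)<p<1$.

We add one of the next two assumptions.

**Assumption D (discrete $X$).** $X$ takes the values $x_1,\dots,x_L$ with probabilities $\pi_l>0$. Also $\phi(0)=1$, and $\sqrt n\,\phi((x_l-x_{l'})/\zeta)\to0$ for $l\ne l'$.

**Assumption C (continuous $X$).** For an integer $s\ge2$:

(a) $X$ lies in a bounded open set $\mathcal X$, on which it has a positive density $\pi$. The set $\mathcal X_*\subset\mathcal X$ is compact.

(b) $\pi$, $g$ and $\vartheta$ have bounded continuous derivatives of orders $0,\dots,s$ on $\mathcal X$, and $E[\varepsilon^2|X]$ is bounded.

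(c) $\phi(t)=\int e^{\mathrm iy't}\Phi(y)dy$ with $\Phi$ integrable. Also $\int\phi=1$ and $\int|t|^s|\phi(t)|dt<\infty$, and the moments of $\phi$ of orders $1,\dots,s-1$ vanish.

(d) $\zeta\asymp n^{-1/(2s+2d)}$ and $p<s/(4s+4d)$. Hence $\delta_n:=n^{-s/(2s+2d)}=o(h^2)$.

**Comments:** Assumptions 1–5 and D follow from Krief's Assumptions 1–10 and his choice of kernels and bandwidths. His requirement $\inf_xP[X=x]>0$ makes the support finite. Assumption C with $s=2$ follows from the conditions of his Corollary other than (k).

We read his hypotheses as his proofs use them. Bandwidth orders are exact, and the bounds on $f_{x,z}$ and $f^{(r)}_{x,z}$ are uniform in $(x,z)$, which bounds the intermediate derivatives too. Without some control across $(x,z)$, the matrix $H$ in his statement need not exist. In the discrete case he requires $p<1/4$, whereas $p<1$ suffices here.

## 4 Results

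**Proposition 1.** *Under Assumptions 1–5 and D, both estimators are consistent, and*
$$\sqrt n(\theta_*-\theta_0)=H^{-1}\frac1{\sqrt n}\sum_iw_i\psi_i+o_p(1)\rightsquigarrow\mathcal N\big(0,\ q(1-q)H^{-1}E[ww']H^{-1}\big),\tag{2}$$
$$\sqrt n(\tilde\theta-\theta_0)=H^{-1}\frac1{\sqrt n}\sum_i\big[w_i\psi_i-m(X_i)\eta_i\big]+o_p(1).\tag{3}$$
*If the model is also homoscedastic, then $\sqrt n(\tilde\beta-\beta_*)\to_p0$ and*
$$\sqrt n(\tilde\beta-\beta_0)\rightsquigarrow\mathcal N\Big(0,\ \frac{q(1-q)}{f_0^2}\,\Sigma^{-1}\Big).\tag{4}$$

**Comments:** Here $\Sigma=E[\mathrm{Var}(Z|X)]$, so the variance in (4) is the bound of Lee (2003) for the conditional quantile model. The proposition contains Krief's Propositions 2 and 4 and his efficiency claim. By (3), $\tilde\theta$ is also asymptotically normal under heteroscedasticity.

His Proposition 5 adds a condition on
$$\upsilon_n(\Delta)=n^{-1/2}\sum_iw_iK_h(\varepsilon_i)\Delta_i,\qquad\Delta\in\mathbb R^n .$$

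**Krief's Assumption 11.** For each $\epsilon>0$ there is $\xi>0$ such that $P[\sup_{|\Delta|_\infty\le\xi}|\upsilon_n(\Delta)|>\epsilon]<\epsilon$ for all large $n$.

**Proposition 2.** *Let Assumptions 1–5 and D hold, and put $\hat\Delta_i=\alpha(X_i)$. Then*
$$\sqrt n(\tilde\theta-\theta_*)=-H^{-1}\upsilon_n(\hat\Delta)+o_p(1).\tag{5}$$
*In particular, Assumption 11 implies $\sqrt n(\tilde\theta-\theta_*)\to_p0$, which is Krief's Proposition 5.*

**Comments:** Assumption 11 cannot hold in this model. If every $\Delta_i$ equals $\xi$, the first coordinate of $\upsilon_n(\Delta)$ is $\xi\sqrt n\,(Ef+o_p(1))$ by Lemma 2, and this diverges.

No other assumption can rescue equivalence of the whole vector. The first coordinate of $m(X)\eta$ is $E[f|X]\eta$, which has positive variance, so (2) and (3) always differ. For example, take $q=1/2$ and an independent standard normal error. The asymptotic variance of the intercept is then $\pi/2$ for $\theta_*$ and $\pi/2-1$ for $\tilde\theta$. Proposition 1 is therefore the correct form of the theorem.

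For continuous $X$ we use a statement that allows an arbitrary first stage.

**Proposition 3.** *Let Assumptions 1, 4 and 5 hold. Let $a\ge0$ and $v$ be bounded functions of $(X,Z)$, with $E[\lambda avv']$ positive definite. Let $\hat a_i,\hat v_i,\hat\varepsilon_i$ be random variables such that*
$$\max_i\lambda_i\big(|\hat a_i-a_i|+|\hat v_i-v_i|+|\hat\varepsilon_i-\varepsilon_i|\big)=o_p(h^2).\tag{6}$$
*Let $\hat t$ minimize $\sum_i\lambda_i\hat a_i\rho_h(\hat\varepsilon_i-\hat v_i't)$ over a compact set having $0$ in its interior. Define*
$$A=E[\lambda afvv'],\qquad S=\frac1n\sum_i\lambda_ia_iv_i\psi_h(\varepsilon_i),\qquad \hat S=\frac1n\sum_i\lambda_i\hat a_i\hat v_i\psi_h(\hat\varepsilon_i).$$
*Then $\hat t=(A^{-1}+o_p(1))\hat S=o_p(1)$. If also $\sqrt n(\hat S-S)\to_p0$, then*
$$\sqrt n\,\hat t\rightsquigarrow\mathcal N\big(0,\ q(1-q)A^{-1}E[\lambda a^2vv']A^{-1}\big).$$

Let $S(\tau)$ be the trimmed score at $\theta_0$ computed with functions $\tau$ in place of $\tau_0=(M,\vartheta)$. Let $\|\cdot\|$ be the supremum norm on $\mathcal X_*$, and let $P^*$ be outer probability.

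**Krief's condition (k).** For each $\epsilon>0$ there is $\xi>0$ such that
$$\limsup_nP^*\Big[\sup_{\|\tau-\tau_0\|<\xi}\sqrt n\,|S(\tau)-S(\tau_0)|>\epsilon\Big]<\epsilon .$$

**Corollary.** *Under Assumptions 1–5 and C, $\tilde\theta$ is consistent. If (k) also holds, then*
$$\sqrt n(\tilde\theta-\theta_0)\rightsquigarrow\mathcal N\big(0,\ q(1-q)H^{-1}E[\lambda ww']H^{-1}\big).$$

**Comments:** This is Krief's Corollary. Condition (k) has the same defect as Assumption 11. Replacing $M$ by $M+c$, for any constant $c>0$, makes the first coordinate of the score converge to $E[\lambda(q-F_{X,Z}(c))]<0$. The next section gives a version whose hypotheses can be met.

## 5 Generalization and discussion

The following result goes beyond Krief's theorem and is not used in proving it.

**Proposition 4.** *Let Assumptions 1–5 and C hold with $s\ge2d$, and let the model be homoscedastic. Then (4) holds, with $\Sigma=E[\lambda uu']$.*

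**Comments:** For $d=1$ this covers Krief's own second order kernel and bandwidths. For $d\ge2$ it needs more smoothness and a higher order kernel. When $s<2d$, we do not claim a root $n$ limit without (k).

Proposition 3 also applies to Krief's density weighted estimator (his Proposition 6). Take $a=f$ and $v=Z-\Gamma(X)$, where $\Gamma=E[f^2Z|X]/E[f^2|X]$. The residual at $\beta_0$ is
$$\hat\varepsilon_i=\varepsilon_i+(g-\hat g)(X_i)+\hat\Gamma(X_i)'(\beta_0-\hat\beta).$$
So (6) holds whenever his preliminary estimates $\hat f,\hat g,\hat\Gamma,\hat\beta$ have uniform error $o_p(h^2)$. We take that rate as a hypothesis; he obtains it from his H3, H4 and H7. His H2 gives the rank condition, and his H6, taken at face value, gives $\sqrt n(\hat S-S)\to_p0$. The variance then reduces to his $q(1-q)E[\lambda f^2vv']^{-1}$.

## 6 Conclusion

For discrete $X$, Krief's theorem follows from Taylor's formula, the chain rule, Bernstein's inequality and the ordinary central limit theorem. Under homoscedasticity the slope is efficient with no equicontinuity assumption. Inference on the intercept must use (3), and in general so must inference on the slope under heteroscedasticity. We leave open the limit law for continuous $X$ with $s<2d$.

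## References

Amemiya, T. 1982. Two Stage Least Absolute Deviations Estimators. *Econometrica*.

Andrews, D. 1994. Asymptotics for Semiparametric Econometric Models via Stochastic Equicontinuity. *Econometrica*.

Besstremyannaya, G. and S. Golovan. 2019. Reconsideration of a Simple Approach to Quantile Regression for Panel Data. *Econometrics Journal*.

Bhattacharya, J. 2020. Quantile Regression with Generated Dependent Variable and Covariates. arXiv:2012.13614.

Bierens, H. 1987. Kernel Estimators of Regression Functions. *Advances in Econometrics: Fifth World Congress*, Vol. I.

Canay, I. 2011. A Simple Approach to Quantile Regression for Panel Data. *Econometrics Journal*.

Chen, L. and Y. Huo. 2021. A Simple Estimator for Quantile Panel Data Models Using Smoothed Quantile Regressions. *Econometrics Journal*. arXiv:1911.04729.

Fernandes, M., E. Guerre and E. Horta. 2021. Smoothing Quantile Regressions. *Journal of Business and Economic Statistics*. arXiv:1905.08535.

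Hjort, N. and D. Pollard. 1993. Asymptotics for Minimisers of Convex Processes. arXiv:1107.3806.

Horowitz, J. 1998. Bootstrap Methods for Median Regression Models. *Econometrica*.

Koenker, R. and G. Bassett. 1978. Regression Quantiles. *Econometrica*.

Krief, J. M. 2009. Two Stage Semi Parametric Quantile Regression. Louisiana State University Working Paper 2009-05.

Lee, S. 2003. Efficient Semiparametric Estimation of a Partially Linear Quantile Regression Model. *Econometric Theory*.

Newey, W. 1984. A Method of Moments Interpretation of Sequential Estimators. *Economics Letters*.

Parzen, E. 1962. On Estimation of a Probability Density Function and Mode. *Annals of Mathematical Statistics*.

Robinson, P. 1988. Root-N-Consistent Semiparametric Regression. *Econometrica*.

## 7 Appendix

The three lemmas at the end do not depend on the propositions. Propositions 1–3 use only Lemmas 1 and 2.

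### Proposition 1

*Step 1: the first stage.* By Assumption D, for any integrable $V$,
$$\frac1n\sum_j\phi\Big(\frac{X_j-x_l}{\zeta}\Big)V_j=\frac1n\sum_j1\{X_j=x_l\}V_j+o_p(n^{-1/2}).$$
Take $V=1$, $V=Z$ and $V=g(X)-g(x_l)+\eta$. This gives $\hat\vartheta(x_l)\to_p\vartheta(x_l)$ and, by Assumption 2,
$$\alpha(x_l)=\frac1{n\pi_l}\sum_j1\{X_j=x_l\}\eta_j+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{7}$$

*Step 2: the affine restriction.* Let
$$v=(1\{X=x_1\},\dots,1\{X=x_L\},Z')',\qquad c=(\alpha(x_1),\dots,\alpha(x_L),0')',$$
so that $\alpha(X_i)=v_i'c$. Let $B$ be the matrix whose first $L$ rows are $(1,-\vartheta(x_l)')$ and whose last $k$ rows are $(0,I_k)$. Define $\hat B$ in the same way from $\hat\vartheta$. Then $w_i=B'v_i$, $\hat w_i=\hat B'v_i$ and $\hat B\to_pB$.

Take $G_n$ and $J$ from Lemma 2, with this $v$ and $a=1$. By (1), the feasible criterion at $\theta_0+t$ is exactly
$$Q_n(t)=G_n(c+\hat Bt).$$

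*Step 3: the chain rule.* By Lemma 2(i) and the continuity of $J$, uniformly on bounded sets,
$$\nabla^2Q_n(t)=\hat B'\,\nabla^2G_n(c+\hat Bt)\,\hat B\ \to_p\ B'J(Bt)B .$$
The limit is continuous and positive semidefinite. At $t=0$ it equals $H$, which is positive definite because $f>0$ and $E[ww']=\mathrm{diag}(1,\Sigma)$.

Lemma 2(i) also gives $\nabla G_n(c)=\nabla G_n(0)+(J(0)+o_p(1))c$. Hence, by Lemma 2(ii) and (7),
$$-\nabla Q_n(0)=-\hat B'\nabla G_n(c)=\frac1n\sum_iw_i\psi_i-B'J(0)c+o_p(n^{-1/2}),$$
where
$$B'J(0)c=\sum_l\pi_l\,m(x_l)\,\alpha(x_l)=\frac1n\sum_im(X_i)\eta_i+o_p(n^{-1/2}).\tag{8}$$
Lemma 1 now gives consistency and (3). The same argument with $c=0$ and $\hat B=B$ gives the expansion in (2). Its normal limit follows from the central limit theorem, since $E[\psi_i|X_i,Z_i]=0$ and $E[\psi_i^2|X_i,Z_i]=q(1-q)$.

Under homoscedasticity, $E[u|X]=0$ gives $m(x)=(f_0,0')'$ and $H=f_0\,\mathrm{diag}(1,\Sigma)$. The slope rows of (2) and (3) are then both $f_0^{-1}\Sigma^{-1}n^{-1/2}\sum_iu_i\psi_i+o_p(1)$. This proves the remaining claims. ∎

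### Proposition 2

In the notation of the last proof,
$$\upsilon_n(\hat\Delta)=\sqrt n\,B'\nabla^2G_n(0)c=\sqrt n\,B'J(0)c+o_p(1).$$
So (5) follows from (2), (3) and (8). By (7), $|\hat\Delta|_\infty\to_p0$. Therefore Assumption 11 implies $\upsilon_n(\hat\Delta)\to_p0$. ∎

### Proposition 3

Let $Q_n$ be the criterion divided by $n$. Take $G_n$ and $J$ from Lemma 2, with weight $\lambda a$.

When $a$, $v$ and $t$ are bounded, the map $(a,v,e)\mapsto avv'K_h(e-v't)$ is $Ch^{-2}$-Lipschitz, and the map $(a,v,e)\mapsto av\psi_h(e)$ is $Ch^{-1}$-Lipschitz. By (6), $\nabla^2Q_n-\nabla^2G_n\to_p0$ uniformly on bounded sets, and $\hat S-S=o_p(h)$.

By Lemma 2, it follows that $\nabla^2Q_n\to_pJ$ uniformly on bounded sets and that $-\nabla Q_n(0)=\hat S=o_p(1)$. Since $J(0)=A$ is positive definite, Lemma 1 gives the first claim. Lemma 2(ii) and the central limit theorem give the second. ∎

### Corollary

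Apply Proposition 3 with $a=\hat a=1$, $v=w$, $\hat v_i=\hat w_i$ and $\hat\varepsilon_i=\varepsilon_i-\alpha(X_i)$. By Lemma 3, the left side of (6) is $O_p(\delta_n)=o_p(h^2)$. This gives consistency. Lemma 3 also gives $\|(\hat M,\hat\vartheta)-\tau_0\|\to_p0$, so (k) implies $\sqrt n(\hat S-S)\to_p0$. ∎

### Proposition 4

Write $\delta=\delta_n$ and $\tilde\theta-\theta_0=(t_1,t_2')'$. Since $s\ge2d$, we have $\delta\le n^{-1/3}$. Thus $\sqrt n\,\delta^2\le\delta^{1/2}=o(h)$.

*Step 1: expansion.* Let $I_i=1\{|\varepsilon_i|\le2h\}$, so that $n^{-1}\sum_iI_i=O_p(h)$. For $|D|\le h$,
$$|\psi_h(\varepsilon_i+D)-\psi_h(\varepsilon_i)|\le C|D|h^{-1}I_i,$$
$$|\psi_h(\varepsilon_i+D)-\psi_h(\varepsilon_i)-K_h(\varepsilon_i)D|\le CD^2h^{-2}I_i .$$
The first bound and Lemma 3 give $\hat S=S+O_p(\delta)=O_p(\delta)$. By Proposition 3, $\tilde\theta-\theta_0=O_p(\delta)$. Hence $D_i=-\alpha(X_i)-\hat w_i'(\tilde\theta-\theta_0)$ satisfies $\max_i\lambda_i|D_i|=O_p(\delta)=o_p(h)$.

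With probability tending to one, the first order condition $\sum_i\lambda_i\hat u_i\psi_h(\varepsilon_i+D_i)=0$ holds. Insert the second bound in it, and put $U_i=\lambda_iu_iK_h(\varepsilon_i)$. Replacing $\hat u_i$ by $u_i$ in the linear term costs $O_p(\delta^2)$, so
$$\Big(\frac1n\sum_iU_iu_i'\Big)t_2=\frac1n\sum_i\lambda_i\hat u_i\psi_h(\varepsilon_i)-\frac1n\sum_iU_i[\alpha(X_i)+t_1]+O_p(\delta^2/h).\tag{9}$$
The remainder is $o_p(n^{-1/2})$. The matrix on the left tends to $f_0\Sigma$ by Lemma 2(i).

*Step 2: the first sum on the right.* Condition on all the $(X_j,Z_j)$. The $\hat u_i$ are then fixed, and the $\psi_h(\varepsilon_i)$ are independent and bounded, with means $O(h^r)$ by (10). Replacing $\hat u_i$ by $u_i$ therefore costs $O_p(\delta n^{-1/2}+\delta h^r)$. By Lemma 2(ii), this term equals $n^{-1}\sum_i\lambda_iu_i\psi_i+o_p(n^{-1/2})$.

*Step 3: the second sum on the right.* Taylor's formula gives $E[K_h(\varepsilon)|X,Z]=f_0+O(h^{r-1})$. Since $E[u|X]=0$, we get $E[U_i|X_i]=O(h^{r-1})$. Replacing $U_i$ by $\bar U_i=U_i-E[U_i|X_i]$ thus costs $O_p(\delta h^{r-1})=o_p(n^{-1/2})$.

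Now condition on all the $X_j$. The pairs $(\bar U_i,\eta_i)$ are independent and centered. The conditional second moments of $\bar U_i$ and $\eta_i$ are at most $C\lambda_i/h$ and $C$. Write
$$\alpha(X_i)=b_i+\sum_j\omega_{ij}\eta_j,\qquad \omega_{ij}=\omega_j(X_i),\qquad b_i=\sum_j\omega_{ij}g(X_j)-g(X_i).$$
By Lemma 3, $\max_i\lambda_i|b_i|=O_p(\delta)$ and $\max_{i,j}\lambda_i|\omega_{ij}|=O_p(\delta/\sqrt n)$. Each of the following is $O_p(\delta/\sqrt{nh})$:

- $n^{-1}\sum_i\bar U_ib_i$ and $t_1n^{-1}\sum_i\bar U_i$, by Chebyshev's inequality.
- $n^{-1}\sum_i\omega_{ii}\bar U_i\eta_i$, because $E[\,|\bar U_i\eta_i|\mid X_i]\le C\lambda_ih^{-1/2}$ by the Cauchy–Schwarz inequality.
- $n^{-1}\sum_{i\ne j}\omega_{ij}\bar U_i\eta_j$. Its terms are centered, and they are uncorrelated unless they share the same unordered pair of indices. Its conditional second moment is therefore at most $Cn^{-2}h^{-1}\sum_{i,j}\lambda_i\omega_{ij}^2$.

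Since $\delta=o(\sqrt h)$, the second sum is $o_p(n^{-1/2})$. Then (9) gives
$$\sqrt n\,t_2=f_0^{-1}\Sigma^{-1}n^{-1/2}\sum_i\lambda_iu_i\psi_i+o_p(1),$$
and (4) follows. ∎

### Lemmas

**Lemma 1.** *Let $\mathcal T$ be a compact set with $0$ in its interior, contained in the ball $|t|\le R$. Let $Q_n$ be random $C^2$ functions with $\nabla Q_n(0)\to_p0$ and*
$$\sup_{|t|\le R}|\nabla^2Q_n(t)-\mathcal H(t)|\to_p0 .$$
*Suppose $\mathcal H$ is nonrandom, continuous and positive semidefinite, and $\mathcal H(0)$ is positive definite. Then any minimizer $t_n$ of $Q_n$ over $\mathcal T$ satisfies*
$$t_n=-(\mathcal H(0)^{-1}+o_p(1))\nabla Q_n(0).$$

*Proof.* The matrix $\int_0^1(1-y)\mathcal H(yt)dy$ is positive definite for every $t$, because its integrand is semidefinite throughout and definite near $y=0$. It is continuous in $t$, so its smallest eigenvalue is at least some $2\kappa>0$ on the ball. With probability tending to one, Taylor's formula then gives
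$$0\ge Q_n(t_n)-Q_n(0)=\nabla Q_n(0)'t_n+t_n'\Big[\int_0^1(1-y)\nabla^2Q_n(yt_n)dy\Big]t_n\ge-|\nabla Q_n(0)|\,|t_n|+\kappa|t_n|^2 .$$
So $|t_n|\le|\nabla Q_n(0)|/\kappa\to_p0$, and $t_n$ is interior with probability tending to one. In that case
$$0=\nabla Q_n(t_n)=\nabla Q_n(0)+\Big[\int_0^1\nabla^2Q_n(yt_n)dy\Big]t_n,$$
and the bracket tends in probability to $\mathcal H(0)$. ∎

**Lemma 2.** *Let Assumptions 1, 4 and 5 hold. For bounded functions $a\ge0$ and $v$ of $(X,Z)$, put*
$$G_n(\gamma)=\frac1n\sum_ia_i\rho_h(\varepsilon_i-v_i'\gamma),\qquad J(\gamma)=E[avv'f_{X,Z}(v'\gamma)].$$
*Then $J$ is continuous and positive semidefinite, and:*

*(i) $\sup_{|\gamma|\le R}|\nabla^2G_n(\gamma)-J(\gamma)|\to_p0$ for every $R$;*

*(ii) $-\nabla G_n(0)=n^{-1}\sum_ia_iv_i\psi_i+o_p(n^{-1/2})$.*

*Proof.* The properties of $J$ hold because $f_{x,z}$ is nonnegative and uniformly Lipschitz.

(i) The Hessian is the average of $a_iv_iv_i'K_h(\varepsilon_i-v_i'\gamma)$. Its mean is
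$$E\Big[avv'\int K(y)f_{X,Z}(v'\gamma+hy)\,dy\Big]=J(\gamma)+O(h),$$
uniformly in $\gamma$.

Bernstein's inequality says that the average of $n$ independent centered variables, each bounded by $b$ and of variance at most $\sigma^2$, exceeds $\epsilon$ in modulus with probability at most $2\exp\{-n\epsilon^2/(2\sigma^2+2b\epsilon/3)\}$. For each entry of the Hessian, both $b$ and $\sigma^2$ are $O(1/h)$. So at a fixed $\gamma$ this probability is at most $2e^{-c_\epsilon nh}$, with $c_\epsilon>0$ not depending on $\gamma$.

Cover the ball by a grid of mesh $h^3$. The number of grid points is polynomial in $n$, while $nh\asymp n^{1-p}$. A union bound therefore gives convergence uniformly on the grid. The summands are $Ch^{-2}$-Lipschitz in $\gamma$, so moving to the nearest grid point costs $O(h)$.

(ii) We have $-\nabla G_n(0)=n^{-1}\sum_ia_iv_i\psi_h(\varepsilon_i)$. Taylor's formula for $F_{X,Z}$ and the vanishing moments of $K$ give
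$$E[\psi_h(\varepsilon)|X,Z]=\int K(y)\,[F_{X,Z}(0)-F_{X,Z}(hy)]\,dy=O(h^r).\tag{10}$$
The difference $\psi_h(\varepsilon_i)-\psi_i$ is bounded and vanishes unless $|\varepsilon_i|\le h$. Hence $n^{-1/2}\sum_ia_iv_i[\psi_h(\varepsilon_i)-\psi_i]$ has mean $O(\sqrt n\,h^r)$ and variance $O(h)$. Both tend to zero. ∎

**Lemma 3.** *Let Assumptions 1–3 and C hold, and let $V$ be $Y$, $g(X)$ or a coordinate of $Z$. Then*
$$\sup_{x\in\mathcal X_*}\Big|\sum_j\omega_j(x)V_j-E[V|X=x]\Big|=O_p(\delta_n),\qquad \sup_{x\in\mathcal X_*}\max_j|\omega_j(x)|=O_p(\delta_n/\sqrt n).$$

*Proof.* This is the Fourier argument of Parzen (1962) and Bierens (1987). For these $V$, and also for $V=1$, let
$$N_V(x)=\frac1{n\zeta^d}\sum_jV_j\,\phi\Big(\frac{X_j-x}{\zeta}\Big).$$
The representation of $\phi$ in C(c) gives
$$E\sup_x|N_V-EN_V|\le\zeta^{-d}\int|\Phi(y)|\;E\Big|\frac1n\sum_jV_je^{\mathrm iy'X_j/\zeta}-E\big[Ve^{\mathrm iy'X/\zeta}\big]\Big|\,dy\le\frac C{\sqrt n\,\zeta^d}=O(\delta_n).$$

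Let $\ell(x)=\pi(x)E[V|X=x]$, extended by zero outside $\mathcal X$. For $x\in\mathcal X_*$ and every $y$, the value $\ell(x+y)$ differs from its Taylor polynomial of degree $s-1$ at $x$ by at most $C|y|^s$. This follows from smoothness for small $y$ and from boundedness otherwise. Therefore, uniformly on $\mathcal X_*$,
$$EN_V(x)=\int\phi(t)\,\ell(x+\zeta t)\,dt=\ell(x)+O(\zeta^s)=\ell(x)+O(\delta_n).$$

Finally, $\pi$ is bounded away from zero on $\mathcal X_*$. Both claims now follow from $\sum_j\omega_jV_j=N_V/N_1$ and $|\omega_j|\le C/(n\zeta^d|N_1|)$. ∎
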